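# SOFTWARE DIVERSITY AND THE STABILITY OF COMPETITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** How diverse must pricing software be for the static Nash equilibrium to be locally stable, whichever finite summary of public data the algorithms condition on? I study the repeated Bertrand model of Possnig 2025, with consistent best-response critics, a bound on the informativeness of each signal, and duopolists who may average several providers' prices. As the discount factor $\delta$ tends to one, the least number of actor-critic Q-learning providers is asymptotic to $\mathcal L/\sqrt{8(1-\delta)}$, where $\mathcal L$ is an explicit function of market conditions and Fisher information. The logarithm of the least ratio between the fastest and slowest stepsizes is asymptotically $\pi$ times that number. The lower bound extends, with the same constant, to all smooth, internally stable actors that treat states separately and alike, once providers are counted by their internal variables. An analogous sharp count holds in large oligopolies with one algorithm per firm.

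**JEL classification.** C62, C73, D43, L41.

**Keywords.** Multi-Agent Reinforcement Learning, Repeated Games, Upstream Competition, Higher-Order Learning.

Firms often buy their pricing algorithms, and rivals may buy from the same vendor. A regulator who wants these algorithms to learn competitive prices might therefore try to make the software market more diverse. Possnig 2025 examines this policy. He shows that some state variables prevent actor-critic learners from converging to the static Nash equilibrium. His Proposition 3 then shows that giving the learners different stepsizes does not change stability, provided the Jacobian of the best response has real eigenvalues. How much can diversity achieve without that proviso?

I call software *robust* if it makes static Nash locally stable under every state variable. This is the relevant requirement for a regulator who cannot control how the data are summarized. When some signal realizations are very informative, no software in the class studied here is robust for patient firms. Under the complementary bound on informativeness, every instability comes from nonreal eigenvalues, and I determine how much diversity removes all of them.

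The answer is governed by $k_\delta=\mathcal L/\sqrt{8(1-\delta)}$. Fix $\eta>0$ and let $\delta$ be close to one. I construct a single state variable, a running total of demand data, under which static Nash is unstable in every market with at most $(1-\eta)k_\delta$ actor-critic Q-learning (ACQ) providers. This holds for all stepsizes and all market shares. Momentum and forecasting terms offer no way around the bound: an actor that stores $m$ numbers per state counts as $m$ providers. Conversely, if firms may average providers' prices, $(1+\eta)k_\delta$ ordinary ACQ providers can be robust.

Robustness also makes adjustment slow. However many ACQ providers there are, their stepsizes must span a ratio of $\exp((\pi-o(1))k_\delta)$, and this exponent is sharp. I then compare diversity with restrictions on data at a fixed discount factor. Finally, I extend the count to many firms that each run a single algorithm.

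All results concern local stability. I make no claim about the prices that prevail once static Nash is unstable.

## Related Literature

The closest work is Possnig 2025, from which I take the market, the learning criterion and the formula for the best-response Jacobian. A later version is Possnig 2026; theorem numbers here refer to the 2025 version. Ashkenazi-Golan et al. 2024 prove a folk theorem for reinforcement learners. Heterogeneous pricing algorithms are studied by Ashkenazi-Golan et al. 2026, where firms choose gradient learning rates, and by Keppo et al. 2026. The ratio of informativeness to impatience behind $k_\delta^2$ also appears in the bounds on equilibrium incentives of Sugaya and Wolitzky 2023.

A second literature asks whether richer dynamics can stabilize an equilibrium. That separated speeds can do so goes back to Fisher and Fuller 1958 and, in games, to Leslie and Collins 2003. Ghosh 2026 studies best-response dynamics with player-specific speeds, and Lucas et al. 2019 damp oscillations by averaging several momentum terms. Shamma and Arslan 2005 use auxiliary variables to overcome the impossibility result of Hart and Mas-Colell 2003. Toonsi and Shamma 2025 stabilize any regular completely mixed equilibrium in this way, and show that no such rule works in all games. Further obstructions are given by Abdelraouf, Gupta, and Shamma 2026. As far as I know, this literature does not determine the number of auxiliary variables that a family of environments requires. That count is the contribution here.

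The proofs borrow from control and approximation theory. Treating robustness as a question about the values an analytic function omits follows Tannenbaum 1980. I use an integral formula of Bode 1945, a phase inequality that is a form of the reactance theorem of Foster 1924, and an estimate from Newman 1964. Geometrically spaced rates are a standard device in filter design (Oustaloup et al. 2000).

## I. Multi-Agent Learning with Several Providers

### I.A. Payoffs and State Variables

Two firms choose prices in a compact interval $Y$ and discount by $\delta\in(0,1)$. A firm charging $p$ against $q$ earns $\Pi(p,q)$ in expectation. Both then observe a demand shock $\tilde A\in[0,1]$ with density $g(a;P)$, where $P=p_1+p_2$.

**Assumption 1.**

1. *$\Pi$ is $\mathcal C^2$. The density $g$ is positive, and $g$, $\partial_Pg$, $\partial_P^2g$ are jointly continuous.*
2. *There is an interior price $p_*$ that is the unique maximizer of $\Pi(\cdot,p_*)$. At $(p_*,p_*)$, we have $\Pi_2>0$ and $0\le\Pi_{12}<-\Pi_{11}$.*
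3. *The score $\ell(a)=\partial_P\log g(a;2p_*)$ is not identically zero.*

This assumption is maintained throughout. Expectations are taken under $g(\cdot;2p_*)$, so $\mathbb E\ell=0$. Evaluating derivatives at $(p_*,p_*)$, put

$$b=-\frac{\Pi_{12}}{\Pi_{11}},\qquad \kappa=-\frac{\Pi_2}{\Pi_{11}},\qquad C=\frac{1-b}{\kappa},\qquad C'=\frac{1+b}{\kappa}.$$

Here $C$ is the expression in price elasticities in Possnig 2025, Theorem 3(3).

A *state variable* $S$ consists of a finite set $O_S$ and a measurable update $s'=f_S(s,\tilde A)$ that induces an irreducible, aperiodic chain. These are Possnig's PR-states. A *counter* is a state variable of the form

$$s'=s+j(\tilde A)\pmod K,$$

where $j$ is integer-valued. A policy is a map $\boldsymbol\rho:O_S\to Y$. The optimal policy against $\boldsymbol\rho$ is $B_S(\boldsymbol\rho)$, and $\boldsymbol\rho_*\equiv p_*$ is static Nash.

### I.B. Software in Reduced Form

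Critics are consistent. In the limiting differential equation, firm $i$'s critic therefore reports the target price $y=B_S(\boldsymbol\rho_{-i})(s)$ in state $s$.

Provider $j$ sells an *actor* that turns targets into recommended prices. It keeps $k_j$ *registers* $\xi\in\mathbb R^{k_j}$ for each state, updates them by $\dot\xi=\varphi_j(\xi,y)$, and recommends $\psi_j(\xi)$. The maps $\varphi_j,\psi_j$ are $\mathcal C^1$ and are the same in every state.

Actors must be able to learn a constant target. Formally, for $y=p_*$ there is a rest point that recommends $p_*$. The linearization there, with update $\dot\xi=\mathbf A_j\xi+\mathbf b_jy$ and output $\mathbf c_j\xi$, satisfies two conditions: the eigenvalues of $\mathbf A_j$ have negative real parts, and $-\mathbf c_j\mathbf A_j^{-1}\mathbf b_j=1$.

**Example 1.** ACQ with relative stepsize $\alpha$ has one register, with $\dot\xi=\alpha(y-\xi)$ and $\psi(\xi)=\xi$. Adding momentum, as in $\ddot\xi+\gamma\dot\xi=\alpha(y-\xi)$, takes two. So does extrapolating the target from a moving average of its past values.

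Each firm runs its own copies of the actors. Firm $i$ charges the average of their recommendations with shares $m_{ij}\ge0$, where $\sum_jm_{ij}=1$. I refer to the actors and shares together as the *software*. Its *order* is $k=\sum_jk_j$, which for ACQ is the number of providers. Possnig's ACQ duopoly is the case in which each firm puts all its weight on one provider, so that $k\le2$.

**Definition 1.** *Static Nash is stable under $S$ if every eigenvalue of the linearized register dynamics has negative real part. It is unstable if some eigenvalue has positive real part. Software is robust if static Nash is stable under every state variable.*

Under his conditions on stepsizes and estimation noise, Possnig 2025 (Theorems 1 and 2) shows that stable rest points are learned with positive probability and unstable ones with probability zero. I adopt this criterion and work only with the differential equation.

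## II. The Required Diversity: Main Results

**Assumption 2.** *For all $a\in[0,1]$, $-C<\ell(a)<C'$.*

Apart from boundary cases, this assumption is necessary for the question to have a finite answer.

**Proposition 1.** *If $\min\ell<-C$ or $\max\ell>C'$, then for $\delta$ close to one no software is robust.*

Define

$$z(w)=\frac{\kappa w}{1-bw},\qquad I(x)=\mathbb E\left[\frac{\ell^2}{1+x\ell}\right],\qquad \sigma(\theta)=z'(\theta)\sqrt{I(z(\theta))}.$$

Under Assumption 2, the function $(1+z(\theta)\ell)\,g(\cdot;2p_*)$ is a positive density for each $\theta\in[-1,1]$, and $\sigma(\theta)^2$ is the Fisher information of this family. Let $\bar\sigma(\theta)=\max\{\sigma(\theta),\sigma(-\theta)\}$, and set

$$\mathcal L=\int_0^1\bar\sigma(\theta)\,d\theta,\qquad k_\delta=\frac{\mathcal L}{\sqrt{8(1-\delta)}}.$$

When the score is uniformly small, $\mathcal L\approx\sqrt{\mathbb E\ell^2}/C$.

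**Theorem 1.** *Let Assumption 2 hold and let $\eta\in(0,1)$. For every $\delta$ close enough to one, there is a counter under which static Nash is unstable for all software of order at most $(1-\eta)k_\delta$.*

The counter is chosen before the software. Tuning the actors to the market, or keeping their parameters secret, does not help.

**Proof Sketch of Theorem 1**

Full proofs are in the appendices. Under a counter, a policy perturbation can be a wave around the cycle of states. The best response is a shifted wave, and a learner who lags behind the target can turn this shift into growth. To avoid this for every counter, the out-of-phase part of the software's response must be $O(\sqrt{1-\delta})$ at every frequency. But the integral of this part over log-frequency is fixed by the requirement that constant targets be learned. Lemma 5 gives a sharp bound on how much of the integral each register can carry. A compactness argument then produces one counter that works for all software of the given order.

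The second bound holds at every order. Let $y_i(t)$ be the linearized response of firm $i$'s price to a permanent unit change in its target at time zero. Define the *spread* of the software as its peak speed times its total lag:

$$R=\Big(\max_i\sup_{t\ge0}|\dot y_i(t)|\Big)\Big(\max_i\int_0^\infty|1-y_i(t)|\,dt\Big).$$

This does not depend on the unit of time. With ACQ providers, $y_i(t)=1-\sum_jm_{ij}e^{-\alpha_jt}$, so $R\le\max_j\alpha_j/\min_j\alpha_j$.

**Theorem 2.** *Let Assumption 2 hold and let $\eta\in(0,1)$. For every $\delta$ close enough to one, there is a counter under which static Nash is unstable for all software, of any order, with $\log R\le(1-\eta)\pi k_\delta$.*

Ordinary ACQ attains each bound.

**Theorem 3.** *Let Assumption 2 hold and fix $\eta,L>0$. For $\delta$ close enough to one, take*

$$k=\big\lceil(1+\eta)(1+\pi/L)\,k_\delta\big\rceil$$

*ACQ providers with stepsizes $\alpha_j=e^{-Lj}$. Let both firms use the shares $m_j=\theta_j-\theta_{j-1}$, where $\int_0^{\theta_j}\bar\sigma=j\mathcal L/k$. This software is robust, and the logarithm of its largest stepsize ratio is at most $(1+\eta)(L+\pi)k_\delta$.*

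Taking $L$ large shows that the least order of robust software is $(1+o(1))k_\delta$. Taking $L$ small shows that the infimum of its spread is $\exp((\pi+o(1))k_\delta)$. The choice $L=\pi$ is asymptotically within a factor of two of both the order and the exponent.

## III. Policy Application

### III.A. Data Restrictions and Upstream Competition

When both firms use the same shares, explicit bounds are available at every discount factor. Write

$$\epsilon=\frac{\sqrt{1-\delta^2}}{\delta},$$

so that $2\epsilon k_\delta\to\mathcal L$ as $\delta\to1$.

**Proposition 2.** *Fix $\delta\in(0,1)$ and consider software with $m_{1j}=m_{2j}$ for all $j$.*

1. *Robust software has order $k\ge\mathbb E|\ell|/(2C\epsilon)$.*
2. *Under Assumption 2, let $\bar I$ be the maximum of $I$ on $[-1/C',1/C]$. If $k>\sqrt{\bar I}/(2C\epsilon)$, then some software with $k$ ACQ providers is robust.*

**Example 2.** Let $\Pi(p,q)=p(\frac43-p+\frac23q)$ on $Y=[0,\frac43]$, and let $g(a;P)\propto e^{-3a(P-2)}$. Then $p_*=1$, $C=2$, $C'=4$ and $\ell(a)=\frac32-3a$. This gives $\mathbb E|\ell|=\frac34$ and $\bar I=\frac83\log7-4$. Take $\delta=0.9999$, which corresponds to daily pricing at an annual interest rate near 3.7%. With common shares, robustness requires order at least 14, and 20 ACQ providers suffice.

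Possnig's other policy replaces $\tilde A$ by uniform noise with probability $\beta$. The observed density becomes $(1-\beta)g+\beta$. Write $g'=\partial_Pg(\cdot;2p_*)$. The garbled signal has $\mathbb E|\ell|=(1-\beta)\|g'\|_1$. As $\beta\to1$, it satisfies Assumption 2 and has $\sqrt{\bar I}\sim(1-\beta)\|g'\|_2$.

Fix $k$, keep shares common, and let $\delta\to1$. By Proposition 2, the largest fraction $1-\beta$ of the data compatible with robustness lies between

$$(1-o(1))\,\frac{2kC\epsilon}{\|g'\|_2}\qquad\text{and}\qquad\frac{2kC\epsilon}{\|g'\|_1}.$$

The two policies are thus substitutes. The fraction of the data that can be left intact grows linearly in the number of providers, and no faster.

### III.B. Extension to Many Firms

Averaging within a firm is unnecessary when the market itself does the averaging. Suppose there are $N$ firms. Firm $i$ earns $\Pi(p_i,\bar p_{-i})$, where $\bar p_{-i}$ is the mean price of its rivals. The shock depends on $P=\sum_ip_i$, and $\ell$ is its score at $P=Np_*$. I hold $b$, $\kappa$ and the distribution of $\ell$ fixed as $N$ varies, so that each firm is monitored equally well at every market size.

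Each firm runs one ACQ algorithm:

$$\dot{\boldsymbol\rho}_i=\alpha_i\big(B_S(\bar{\boldsymbol\rho}_{-i})-\boldsymbol\rho_i\big).$$

The number of providers is the number of distinct stepsizes. Let

$$k_\delta^+=\frac{\int_0^1\sigma(\theta)\,d\theta}{\sqrt{8(1-\delta)}}=\frac{\int_0^{1/C}\sqrt{I(x)}\,dx}{\sqrt{8(1-\delta)}}.$$

**Theorem 4.** *Let Assumption 2 hold and let $\eta\in(0,1)$. For $\delta$ close enough to one:*

1. *For every $N\ge2$ and every stepsize profile with at most $(1-\eta)k_\delta^+$ providers, static Nash is unstable under some counter.*
2. *For every $N\ge1/(1-\delta)$, some profile with at most $(1+\eta)k_\delta^+$ providers is robust.*

In part (1), the counter may depend on the profile.

## IV. Conclusion

Once nonreal eigenvalues are allowed, upstream competition matters for what algorithms learn. Under Assumption 2, it can make static Nash locally stable for every state variable without any restriction on data. The number of providers must then grow like $(1-\delta)^{-1/2}$, and their stepsizes must be exponentially dispersed. Counted register by register, more elaborate actors give no asymptotic improvement.

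The bounds do not cover actors that pool information across states or treat states differently. Nor do they cover critics that lag behind the policies. Whether order $k_\delta$ also suffices for global convergence, in markets with a unique equilibrium, is left open.

## Appendix A. The Linearized System

Let $\mathbb H=\{\lambda:\operatorname{Re}\lambda>0\}$, and let $\mathbf I$ be the identity matrix. A real polynomial is *Hurwitz* if all its roots have negative real parts. For a state variable $S$, define matrices $T,T'$ by

$$(Tv)(s)=\mathbb E[v(f_S(s,\tilde A))],\qquad (T'v)(s)=\mathbb E[\ell(\tilde A)\,v(f_S(s,\tilde A))].$$

Put

$$J=b\mathbf I+\kappa\delta T'(\mathbf I-\delta T)^{-1},\qquad \mathcal W_S=\{w\in\mathbb C:\det(\mathbf I-wJ)=0\}.$$

The software enters through

$$h_i(\lambda)=\sum_jm_{ij}\,\mathbf c_j(\lambda\mathbf I-\mathbf A_j)^{-1}\mathbf b_j,\qquad F=h_1h_2.$$

The polynomial $Q(\lambda)=\prod_j\det(\lambda\mathbf I-\mathbf A_j)$ is Hurwitz of degree $k$, and $Q^2F$ is a real polynomial. Also $F(0)=1$ and $F(\infty)=0$.

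**Lemma 1.** *Near $\boldsymbol\rho_*$, the map $B_S$ is single-valued and $\mathcal C^1$, with Jacobian $J$ at $\boldsymbol\rho_*$. A number $\lambda\in\overline{\mathbb H}$ is an eigenvalue of the linearized register dynamics if and only if $F(\lambda)=w^2$ for some $w\in\mathcal W_S$.*

*Proof.* The value function against $\boldsymbol\rho$ solves

$$V(s)=\max_{p\in Y}\Big\{\Pi(p,\rho(s))+\delta\int V(f_S(s,a))\,g(a;p+\rho(s))\,da\Big\}.$$

At $\boldsymbol\rho_*$, the function $V$ is constant and the maximizer is unique, interior and nondegenerate. The maximizer is therefore unique and $\mathcal C^1$ in $(\boldsymbol\rho,V)$ nearby. Since $\mathbf I-\delta T$ is invertible, the implicit function theorem makes $V$ a $\mathcal C^1$ function of $\boldsymbol\rho$. Derivatives of $g$ integrate to zero, so the envelope and first-order conditions give

$$dV=\Pi_2\,d\boldsymbol\rho+\delta T\,dV,\qquad \Pi_{11}\,dp+\Pi_{12}\,d\boldsymbol\rho+\delta T'\,dV=0.$$

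Hence $dp=J\,d\boldsymbol\rho$.

For $\lambda\in\overline{\mathbb H}$, each $\lambda\mathbf I-\mathbf A_j$ is invertible. Eliminating the registers shows that $\lambda$ is an eigenvalue exactly when the system $x_1=h_1(\lambda)Jx_2$, $x_2=h_2(\lambda)Jx_1$ has a nonzero solution. This means $\det(\mathbf I-F(\lambda)J^2)=0$. Finally, $\mathbf I-w^2J^2=(\mathbf I-wJ)(\mathbf I+wJ)$. $\square$

Define the open set

$$U_\delta=\{w\in\mathbb C:\ bw\ne1,\ \delta\,\mathbb E|1+z(w)\ell|>1\}.$$

**Lemma 2.**

1. *If $bw\neq1$ and $\delta\,\mathbb E|1+z(w)\ell|<1$, then $w\notin\mathcal W_S$ for every $S$.*
2. *There are counters $S_1,S_2,\dots$ such that the sets $\mathcal W_{S_n}$ increase and the closure of their union contains $U_\delta$.*

*Proof.* With $z=z(w)$,

$$\mathbf I-wJ=(1-bw)(\mathbf I-\delta T-\delta zT')(\mathbf I-\delta T)^{-1}.$$

So $w\in\mathcal W_S$ exactly when some $v\ne0$ satisfies

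$$v(s)=\delta\,\mathbb E\big[(1+z\ell)\,v(f_S(s,\tilde A))\big]\quad\text{for all }s.\tag{1}$$

Evaluating at a state where $|v|$ is largest proves part (1).

Now take $w\in U_\delta$. Choose a function $\chi(a)\in\{-1,1\}$ that splits the atomless measure $|1+z\ell|\,g\,da$ into equal halves. Choose $\gamma$ with $\cos\gamma=1/(\delta\,\mathbb E|1+z\ell|)$. The function $\phi=\gamma\chi-\arg(1+z\ell)$ then satisfies

$$\delta\,\mathbb E[(1+z\ell)e^{\mathrm i\phi}]=1.$$

Since $\delta<1$, this forces $\mathbb E[\ell e^{\mathrm i\phi}]\neq0$.

For a large prime $K$, round $\phi$ to $\phi_K=2\pi j(a)/K$ with $j$ integer-valued. Alter $j$ on a set of probability at most $1/K$ so that it takes each of the values $0$ and $1$ with positive probability. For the resulting counter, $v(s)=e^{2\pi\mathrm is/K}$ solves (1) with $z$ replaced by

$$z_K=\frac{1/\delta-\mathbb Ee^{\mathrm i\phi_K}}{\mathbb E[\ell e^{\mathrm i\phi_K}]}\longrightarrow z.$$

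Thus $w$ is a limit of points of $\mathcal W_S$ for counters of large prime length.

Choose a sequence of such counters, with distinct prime lengths, whose points accumulate at every member of a countable dense subset of $U_\delta$. Let $S_n$ run the first $n$ of them together. By the Chinese remainder theorem, it has the form of a counter. The differences of its increments generate a subgroup that projects onto each prime factor, and hence generate the whole group. The chain is therefore irreducible and aperiodic. Eigenvectors of $J$ lift from a factor to the product, which proves part (2). $\square$

By Lemmas 1 and 2 and the open mapping theorem,

$$\text{if }w\in U_\delta\text{ and }w^2\in F(\mathbb H),\text{ then static Nash is unstable under some }S_n.\tag{2}$$

For the rest of this appendix, let Assumption 2 hold. The score takes negative values, so we can fix $r>1$ with $br<1$ such that $1+z(r)\ell$ takes negative values. Extend $\sigma$ to the disc $|w|\le r$ by

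$$\sigma(w)=\frac{\kappa}{|1-bw|^2}\left(\mathbb E\frac{\ell^2}{|1+z(w)\ell|}\right)^{1/2}\in(0,\infty],$$

and put $\bar\sigma(w)=\max\{\sigma(w),\sigma(-w)\}$. These functions are bounded away from zero and continuous near $[-1,1]$. By Fatou's lemma, they are lower semicontinuous on the disc.

**Lemma 3.** *Let $|w|\le r$ and write $z(w)=x+\mathrm iy$.*

1. *If $w\notin U_\delta$ is nonreal, then $|\operatorname{Im}w|\,\sigma(w)\le\epsilon$.*
2. *If $1+x\ell>0$ and $y^2I(x)<\epsilon^2$, then $\delta\,\mathbb E|1+z(w)\ell|<1$.*
3. *For each $\eta>0$ there is $d>0$, independent of $\delta$, with the following property. If $\theta\in[-1,1]$, $|w-\theta|<d$ and $(1+\eta)|\operatorname{Im}w|\,\sigma(\theta)\le\epsilon$, then $w\notin\mathcal W_S$ for every $S$.*

*Proof.* Put $\zeta=1+z(w)\ell$. Then $\mathbb E\zeta=1$ and $y=\kappa\operatorname{Im}w/|1-bw|^2$. For part (1),

$$\frac{y^2}2\,\mathbb E\frac{\ell^2}{|\zeta|}\le\mathbb E\big[|\zeta|-\operatorname{Re}\zeta\big]\le\frac{1-\delta}{\delta}\le\frac{\epsilon^2}2.$$

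For part (2), Cauchy–Schwarz gives

$$(\mathbb E|\zeta|)^2\le\mathbb E\frac{|\zeta|^2}{1+x\ell}=1+y^2I(x)<1+\epsilon^2=\delta^{-2}.$$

Part (3) follows from part (2), uniform continuity near $[-1,1]$, and Lemma 2(1). $\square$

Let $U_\delta^2=\{w^2:w\in U_\delta\}$, which is open, and let $\Sigma_\delta=\{t:|t|\le r^2\}\setminus U_\delta^2$.

**Lemma 4.** *For each $\eta\in(0,1)$, there are a constant $c$ and a real polynomial $\Psi$ with $\Psi(1)-\Psi(0)>(1-\eta/2)\mathcal L$ such that, for all $\delta$ close to one:*

1. *The circle $|t|=r^2$ lies in $U_\delta^2$.*
2. *On $\Sigma_\delta$, we have $|\operatorname{Im}t|\le c\epsilon$ and $|\operatorname{Im}\Psi(t)|\le\epsilon$.*

*Proof.* The equality $\mathbb E|1+z\ell|=1$ requires $1+z\ell$ to be real and nonnegative. By the choice of $r$, it follows that $\max_\pm\mathbb E|1+z(\pm w)\ell|>1$ whenever $|w|=r$. Compactness gives part (1).

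If $t=w^2\in\Sigma_\delta$ with $w$ nonreal, then Lemma 3(1), applied to $\pm w$, gives $|\operatorname{Im}w|\,\bar\sigma(w)\le\epsilon$. Hence $\operatorname{Im}w$ and $\operatorname{Im}t$ are $O(\epsilon)$.

Choose a continuous function $\chi\ge0$ on $[0,r^2]$, with compact support in $(0,1)$, such that

$$2\theta\chi(\theta^2)\le(1-\eta/4)\bar\sigma(\theta),\qquad \int_0^1\chi>(1-\eta/2)\mathcal L.$$

Let $\Psi'$ be a close uniform polynomial approximation of $\chi$. Then $\Psi(1)-\Psi(0)>(1-\eta/2)\mathcal L$, and $|2\theta\Psi'(\theta^2)|<\bar\sigma(\theta)$ on $[-r,r]$.

The ratio $\operatorname{Im}\Psi(w^2)/\operatorname{Im}w$ extends continuously to the real axis, where it equals $2\theta\Psi'(\theta^2)$. By lower semicontinuity, its modulus is below $\bar\sigma(w)$ in a neighborhood of $[-r,r]$ within the disc. For $\delta$ close to one, that neighborhood contains every $w$ with $w^2\in\Sigma_\delta$. This proves part (2). $\square$

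## Appendix B. Proofs

### B.A. Two Lemmas on Rational Functions

**Lemma 5.** *Let $Q$ be Hurwitz of degree $k\ge1$, and let $Q^2F$ be a real polynomial of degree at most $2k$. Let $\Psi$ be a real polynomial. Suppose that on the imaginary axis*

$$|\operatorname{Im}\Psi(F)|\le\epsilon_1,\qquad |\operatorname{Im}F|\le\epsilon_2,$$

*and $F$ takes values in a disc on which $|\Psi''|\le M$. Then for every integer $q\ge1$,*

$$|\Psi(F(0))-\Psi(F(\infty))|\le k\Big[\Big(2+\frac1q\Big)\epsilon_1+4\pi qM\epsilon_2^2\Big].$$

*In particular,*

$$|F(0)-F(\infty)|\le2k\sup_{\omega\in\mathbb R}|\operatorname{Im}F(\mathrm i\omega)|.\tag{3}$$

*Proof.* We may take $Q$ monic and $\epsilon_2>0$. Let $u(\omega)=\operatorname{Im}\Psi(F(\mathrm i\omega))$, an odd function. Cauchy's theorem gives Bode's formula

$$\Psi(F(0))-\Psi(F(\infty))=-\frac2\pi\int_0^\infty u\,\frac{d\omega}\omega.\tag{4}$$

Let $\vartheta(\omega)=\arg Q(\mathrm i\omega)$, which increases from $0$ to $k\pi/2$ on $[0,\infty)$. I show that a weight of total mass about $k\pi$ can be inserted in (4) at little cost.

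*Step 1: a mean-square bound.* The function $v=\operatorname{Im}F(\mathrm i\omega)/\epsilon_2$ is odd and satisfies $|v|\le1$. The product $D(\omega)=(1+v)|Q(\mathrm i\omega)|^4$ is a polynomial of degree $4k$ with $D(0)\ne0$. Summing over its roots $a$,

$$2|v|\le\left|\log\frac{1+v}{1-v}\right|=\left|\log\frac{D(\omega)}{D(-\omega)}\right|\le\sum_a\log\frac{\omega+|a|}{\big|\omega-|a|\big|}.$$

As in Newman 1964, each summand has integral $\pi^2/2$ against $d\omega/\omega$. Since $v^2\le|v|$,

$$\int_0^\infty(\operatorname{Im}F)^2\,\frac{d\omega}\omega\le\pi^2k\epsilon_2^2.\tag{5}$$

*Step 2: approximate orthogonality.* For an integer $m\ge1$, the function

$$\Psi'(F(\lambda))\,\frac{F(-\lambda)-F(\lambda)}{\lambda}\left(\frac{Q(-\lambda)}{Q(\lambda)}\right)^{2m}$$

has no poles in $\overline{\mathbb H}$ and is $O(|\lambda|^{-2})$. Its integral over the imaginary axis is therefore zero.

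On that axis, $F(-\lambda)=\overline{F(\lambda)}$ and the last factor equals $e^{-4\mathrm im\vartheta}$. By Taylor's theorem, $\Psi'(F)(\bar F-F)$ differs from $\Psi(\bar F)-\Psi(F)=-2\mathrm iu$ by at most $2M(\operatorname{Im}F)^2$. Using parity and (5),

$$\left|\int_0^\infty u\cos(4m\vartheta)\,\frac{d\omega}\omega\right|\le\pi^2kM\epsilon_2^2.\tag{6}$$

*Step 3: the weight.* For $\omega>0$,

$$|\sin2\vartheta|\le2\omega\vartheta'.\tag{7}$$

Phases add and $|\sin|$ is subadditive, so it suffices to check (7) for the real factors of $Q$. For $\lambda+a$ it holds with equality. For $\lambda^2+a\lambda+a'$ with $a,a'>0$, the two sides are $2a\omega|a'-\omega^2|$ and $2a\omega(a'+\omega^2)$, each divided by $(a'-\omega^2)^2+a^2\omega^2$.

Let $W_n=\int_0^\pi\sin^nx\,dx$, and define

$$\mathcal K=\frac{\pi}{W_{2q}}\sin^{2q}(2\vartheta)=1+\sum_{m=1}^qc_m\cos(4m\vartheta).$$

This trigonometric polynomial is nonnegative with mean one, so $|c_m|\le2$. By (7) and the inequality $W_{2q}\ge W_{2q+1}=\frac{2q}{2q+1}W_{2q-1}$,

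$$\int_0^\infty\mathcal K\,\frac{d\omega}\omega\le\frac\pi{W_{2q}}\int_0^{k\pi}|\sin x|^{2q-1}dx\le k\pi\Big(1+\frac1{2q}\Big).$$

Substitute $u=u\mathcal K-\sum_mc_mu\cos(4m\vartheta)$ in (4). The last display and (6) give the stated bound. For (3), take $\Psi(t)=t$ and let $q\to\infty$. $\square$

The next lemma is a version of the standard decomposition of a degenerating sequence of rational functions.

**Lemma 6.** *Let $Q_n$ be Hurwitz of degree at most $k$, and let $Q_n^2F_n$ be real polynomials, with $F_n(0)=1$ and $F_n(\infty)=0$. Along a subsequence, there are scales $\tau_{n,1},\dots,\tau_{n,m}>0$ and functions $\phi_1,\dots,\phi_m$, each real rational or identically $\infty$, such that:*

1. *$F_n(\tau_{n,l}\lambda)\to\phi_l(\lambda)$ locally uniformly outside a finite set.*
2. *There are real polynomials $Q^{(l)}$, of total degree at most $k$, such that $(Q^{(l)})^2\phi_l$ has no poles in $\mathbb C\setminus\{0\}$ whenever $\phi_l$ is nonconstant.*
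3. *$\phi_1(0)=1$, $\phi_m(\infty)=0$, and $\phi_l(\infty)=\phi_{l+1}(0)$ for $l<m$.*

*Proof.* List the nonzero roots of $Q_n$, $Q_n^2F_n$ and $Q_n^2(F_n-1)$. Along a subsequence, the degrees and the multiplicities at zero are constant, and the listed roots fall into groups with the following properties. The roots in group $l$, divided by a scale $\tau_{n,l}$, have finite nonzero limits, and $\tau_{n,l+1}/\tau_{n,l}\to\infty$.

Factoring $F_n$ shows that $F_n(\tau_{n,l}\lambda)$ is a constant depending on $n$ times a function that converges to a nonzero rational function. Pass to a subsequence along which these constants converge in the Riemann sphere. This gives part (1). It also gives part (2), with the roots of $Q^{(l)}$ being the rescaled limits of the roots of $Q_n$ in group $l$.

For part (3), consider the annulus $\mathcal A_n(H)=\{H\tau_{n,l}\le|\lambda|\le\tau_{n,l+1}/H\}$. On it,

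$$F_n(\lambda)=c_n\lambda^d\,(1+O(1/H))$$

for a fixed integer $d$. I claim that the image of the annulus has spherical diameter $O(1/H)$. This is clear if $d=0$.

If $d\ne0$, fix $H_0$ so large that the error is at most $1/2$ on $\mathcal A_n(H_0)$ and this annulus contains no listed root. Then $F_n-1$ has the same winding number on all concentric circles in it. That number is $d$ where $|c_n\lambda^d|>2$, and $0$ where $|c_n\lambda^d|<1/2$. One of these two cases therefore never occurs on $\mathcal A_n(H_0)$. Consequently either $F_n$ or $1/F_n$ is $O(1/H)$ on $\mathcal A_n(H)$, which proves the claim.

Letting $n\to\infty$ and then $H\to\infty$ gives $\phi_l(\infty)=\phi_{l+1}(0)$. On $|\lambda|\le\tau_{n,1}/H$ we have $F_n=1+O(1/H)$, so $\phi_1(0)=1$. On $|\lambda|\ge H\tau_{n,m}$ the winding argument applies with $d<0$. Small values occur there, so $F_n=O(1/H)$ and $\phi_m(\infty)=0$. $\square$

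### B.B. Proof of Theorem 1

Take $\Psi$ and $c$ from Lemma 4, and let $M=\max_{|t|\le r^2}|\Psi''(t)|$. Fix $\delta$ close to one and take the counters $S_n$ of Lemma 2.

Suppose that none of them has the stated property. For each $n$, there is then software of order at most $k=\lfloor(1-\eta)k_\delta\rfloor$ under which static Nash is not unstable for $S_n$. By Lemma 1, its function $F_n$ omits the set $\{w^2:w\in\mathcal W_{S_n}\}$ on $\mathbb H$.

Apply Lemma 6 and consider a nonconstant limit $\phi_l$. By Hurwitz's theorem, it omits all these sets on $\mathbb H$ minus a finite set. Its image there is open, so it omits $U_\delta^2$. Since $U_\delta^2$ is open, the same holds on $\overline{\mathbb H}\cup\{\infty\}$ by continuity.

By Lemma 6(3), the images of $\overline{\mathbb H}\cup\{\infty\}$ under the nonconstant limits form a connected set containing $0$. By Lemma 4(1), this set lies in $\Sigma_\delta$. In particular, the limits have no poles in $\overline{\mathbb H}\cup\{\infty\}$. After removing unnecessary roots, each $Q^{(l)}$ is thus Hurwitz.

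Apply Lemma 5 to each nonconstant limit with $\epsilon_1=\epsilon$ and $\epsilon_2=c\epsilon$. The differences telescope by Lemma 6(3), giving

$$(1-\eta/2)\mathcal L<\Psi(1)-\Psi(0)\le(1-\eta)k_\delta\Big[\Big(2+\frac1q\Big)\epsilon+4\pi qMc^2\epsilon^2\Big].$$

As $\delta\to1$, the right side tends to $(1-\eta)(1+\frac1{2q})\mathcal L$. For a fixed $q\ge1/\eta$, this is a contradiction for all $\delta$ close enough to one. ∎

### B.C. Proof of Theorem 2

Let $\bar R=\exp((1-\eta)\pi k_\delta)$, and take $\Psi$ and $S_n$ as above. Suppose that for each $n$ there is software with spread at most $\bar R$ under which static Nash is not unstable for $S_n$. Rescale time so that its peak speed is one. We have

$$h_i(\lambda)=\int_0^\infty e^{-\lambda t}\dot y_i\,dt,\qquad 1-h_i(\lambda)=\lambda\int_0^\infty e^{-\lambda t}(1-y_i)\,dt.$$

Hence $|h_i|\le1/\operatorname{Re}\lambda$ and $|1-h_i|\le\bar R|\lambda|$ on $\mathbb H$.

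By Montel's theorem, a subsequence of the products $F_n$ converges to an analytic function $F$ on $\mathbb H$. This function is real on the positive axis, and for $0<\gamma<1$,

$$|F(1/\gamma)|\le\gamma^2,\qquad|F(\gamma/\bar R)-1|\le3\gamma.$$

It is therefore nonconstant. As in B.B, it omits $U_\delta^2$, and connectedness gives $F(\mathbb H)\subset\Sigma_\delta$.

By Lemma 4(2), the harmonic function $G=\operatorname{Re}\exp(\pi\Psi(F)/(2\epsilon))$ is nonnegative. Harnack's inequality in the half-plane gives $G(\lambda_1)\le(\lambda_2/\lambda_1)G(\lambda_2)$ for $0<\lambda_1<\lambda_2$. Taking $\lambda_1=\gamma/\bar R$ and $\lambda_2=1/\gamma$,

$$(1-\eta/2)\mathcal L-O(\gamma)\le\frac{2\epsilon}\pi\big(\log\bar R+2\log(1/\gamma)\big),$$

where the implied constant depends only on $\Psi$. Fix $\gamma$ small. The right side tends to $(1-\eta)\mathcal L$ as $\delta\to1$, a contradiction. ∎

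### B.D. Proof of Theorem 3

Both firms have $h=\sum_jm_jd_j$, where $d_j=1/(1+\lambda/\alpha_j)$. Fix $\lambda\in\overline{\mathbb H}$ and put $t_j=|\lambda|/\alpha_j$. Then

$$|1-d_j|\le t_j,\qquad|d_j|\le\frac1{t_j},\qquad|\operatorname{Im}d_j|\le\frac{t_j}{1+t_j^2}.\tag{8}$$

All estimates below are uniform in $\lambda$ and $j$ as $\delta\to1$. The only property of the shares that I use is $m_j\bar\sigma(\theta_j)=(1+o(1))\mathcal L/k$.

Let $j_0$ be the number of indices with $t_j\le1$. Then $\min\{t_j,1/t_j\}\le e^{-L(|j-j_0|-1)}$, so (8) gives $|h(\lambda)-\theta_{j_0}|=O(1/k)$.

As a function of $\log t$, the expression $t/(1+t^2)$ is unimodal, with maximum $1/2$ and integral $\pi/2$. Therefore

$$\sum_j\frac{t_j}{1+t_j^2}\le\frac12\Big(1+\frac\pi L\Big).$$

Indices with $|j-j_0|>\sqrt k$ contribute $o(1/k)$ to $\operatorname{Im}h$. For the others, $\bar\sigma(\theta_j)=(1+o(1))\bar\sigma(\theta_{j_0})$. Consequently,

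$$\bar\sigma(\theta_{j_0})\,|\operatorname{Im}h(\lambda)|\le(1+o(1))\Big(1+\frac\pi L\Big)\frac{\mathcal L}{2k}\le\frac{1+o(1)}{1+\eta}\,\epsilon.\tag{9}$$

By Lemma 3(3), applied with $\eta/2$, neither $h(\lambda)$ nor $-h(\lambda)$ belongs to any $\mathcal W_S$. Lemma 1 gives robustness. The logarithm of the largest stepsize ratio is $L(k-1)\le(1+\eta)(L+\pi)k_\delta$. ∎

### B.E. Proofs of Propositions 1 and 2

*Proposition 1.* Since $z(1)=1/C$ and $z(-1)=-1/C'$, there is a nonzero $\theta\in(-1,1)$ for which $1+z(\theta)\ell$ takes negative values. Then $\theta\in U_\delta$ for $\delta$ close to one. For any software, $F$ takes the value $\theta^2$ on the positive axis, because $F(0)=1$ and $F(\infty)=0$. Now apply (2). ∎

*Proposition 2.* Write $h=h_1=h_2$. If the software is robust, (2) shows that $h(\mathbb H)$ does not meet $U_\delta$. The function $Z=z\circ h$ is rational of degree at most $k$, and it satisfies $\delta\,\mathbb E|1+Z\ell|\le1$ on $\mathbb H$ wherever it is finite. It is therefore bounded on $\mathbb H$, so its reduced denominator is Hurwitz.

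Jensen's inequality for the Euclidean norm, applied to the vector $(1+x\ell,|y\ell|)$, gives

$$\mathbb E|1+(x+\mathrm iy)\ell|\ge\sqrt{1+y^2(\mathbb E|\ell|)^2}.$$

Thus $|\operatorname{Im}Z|\le\epsilon/\mathbb E|\ell|$ on $\overline{\mathbb H}$. Since $Z(0)=1/C$ and $Z(\infty)=0$, inequality (3) proves part (1).

For part (2), choose $\theta_j$ with $z(\theta_j)=j/(kC)$. Use shares $\theta_j-\theta_{j-1}$ and stepsizes $H^{-j}$. For $\lambda\in\overline{\mathbb H}$, at most one $t_j$ lies strictly between $H^{-1/2}$ and $H^{1/2}$. Every $d_j$ lies in the disc with diameter $[0,1]$. By (8), $h(\lambda)$ is within $H^{-1/2}$ of one of the closed discs with diameter $[\theta_{j-1},\theta_j]$.

Because $b\ge0$, the maps $w\mapsto z(\pm w)$ send these discs to discs whose real diameters lie in $[-1/C',1/C]$ and have length at most $1/(kC)$. On the images, $y^2I(x)\le\bar I/(2kC)^2<\epsilon^2$. By Lemma 3(2) and compactness, for large $H$ we have $\delta\,\mathbb E|1+z(\pm h(\lambda))\ell|<1$ throughout $\overline{\mathbb H}$. Lemmas 2(1) and 1 finish the proof. ∎

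### B.F. Proof of Theorem 4

The computation in Lemma 1 gives the same Jacobian $J$ with respect to the rivals' mean policy. Put $d_i=1/(1+\lambda/\alpha_i)$ and $h(\lambda)=N^{-1}\sum_id_i$. The eigenvalues of a Kronecker product are the products of the eigenvalues of its factors. So $\lambda\in\overline{\mathbb H}$ is an eigenvalue of the dynamics exactly when

$$(N-1)\,w\,x_i=d_i\sum_{l\ne i}x_l,\qquad i=1,\dots,N,\tag{10}$$

has a nonzero solution for some $w\in\mathcal W_S$.

*Part (1).* Suppose that no counter makes static Nash unstable. For $\nu\in\mathbb H$ with $Nh(\nu)\neq1$, substitution shows that (10) is solved by

$$x_i=\frac{\alpha_i}{\alpha_i+\nu},\qquad w(\nu)=\frac{Nh(\nu)-1}{N-1},\qquad\lambda(\nu)=\frac{\nu\,h(\nu)}{h(\nu)-1/N}.$$

The function $w(\nu)$ is analytic and nonconstant. Also $|w(\nu)|\le1$, because $h(\nu)$ lies in the disc with diameter $[0,1]$. By Lemma 2(2) and the open mapping theorem, $w(\nu)\notin U_\delta$ whenever $\lambda(\nu)\in\mathbb H$. For such $\nu$, Lemma 3(1) gives

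$$|\operatorname{Im}h(\nu)|\,\sigma(w(\nu))\le\epsilon.\tag{11}$$

First take $\nu=\frac1{10}e^{\mathrm i\pi/4}\min_i\alpha_i$. Then $|h(\nu)-1|\le\frac1{10}$, which implies $\lambda(\nu)\in\mathbb H$. The slowest firm alone gives $|\operatorname{Im}h(\nu)|\ge1/(20N)$. By (11), $1/N=O(\epsilon)$.

Now index the $k$ providers by decreasing stepsize $\alpha_j$. Let $m_j$ be the fraction of firms served by provider $j$, and let $\theta_j=m_1+\dots+m_j$. Fix a small $\gamma>0$ and put $\psi=\pi/2-\gamma$. For a provider with $\theta_j\ge\gamma$, take $\nu=\alpha_je^{\mathrm i\psi}$. Then $\operatorname{Re}h(\nu)\ge\theta_j/2\ge\gamma/2$. Since $1/N=O(\epsilon)$, we have $\lambda(\nu)\in\mathbb H$ for $\delta$ close to one.

With $t_l=\alpha_j/\alpha_l$,

$$|\operatorname{Im}h(\nu)|=\sum_lm_l\frac{t_l\sin\psi}{|1+t_le^{\mathrm i\psi}|^2}\ge\frac{m_j}2\tan\frac\psi2,$$

$$|h(\nu)-\theta_j|\le\sum_lm_l\frac{\min\{t_l,1\}}{|1+t_le^{\mathrm i\psi}|}\le\frac2{\sin\psi}|\operatorname{Im}h(\nu)|.$$

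Together with (11), these show that $w(\nu)=\theta_j+O(\epsilon)$ and

$$m_j\,\sigma(\theta_j)\tan(\psi/2)\le(2+o(1))\epsilon,$$

uniformly in $j$, $N$ and the profile. In particular, these shares tend to zero. Summing over providers with $\theta_j\ge\gamma$ gives

$$\tan(\psi/2)\int_\gamma^1\sigma\le(2+o(1))\,k\epsilon.$$

For $\gamma$ small and $\delta$ close to one, this implies $k>(1-\eta)k_\delta^+$.

*Part (2).* Use the construction of Theorem 3 with $\sigma$ in place of $\bar\sigma$ and $\eta/3$ in place of $\eta$. Take $L$ so large that $k\le(1+\eta)k_\delta^+$ for $\delta$ close to one. Round each $\theta_j$ to a multiple of $1/N$ and assign firms accordingly. Since $1/N=o(1/k)$, the estimates of B.D, including (9), remain valid with these substitutions.

Suppose (10) has a nonzero solution with $\lambda\in\overline{\mathbb H}$, and put $\zeta=(N-1)w$. If $|\zeta|\le4$, then $w=o(\epsilon)$. Otherwise, the equations $(\zeta+d_i)x_i=d_i\sum_lx_l$ imply $\sum_id_i/(\zeta+d_i)=1$. Multiplying by $\zeta$,

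$$\zeta=Nh(\lambda)-\sum_i\frac{d_i^2}{\zeta+d_i}.$$

We have $|d_i|\le1$ and $|d_i|^2\le\operatorname{Re}d_i$. The error $\Delta=|\zeta-Nh(\lambda)|$ therefore satisfies

$$\Delta\le\frac{N|h(\lambda)|}{|\zeta|-1}\le\frac{|\zeta|+\Delta}{|\zeta|-1},$$

so $\Delta\le2$. Hence $|w-h(\lambda)|\le3/(N-1)=o(\epsilon)$.

Apply Lemma 3(3), with $\theta=0$ in the first case and with $\theta=\theta_{j_0}$ and (9) in the second. In both cases $w$ belongs to no $\mathcal W_S$, so the profile is robust. ∎
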